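# A Short Proof of the Consistency of the MLE for a Survival-Sacrifice Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a tumor can only be detected at autopsy, an animal experiment records the age at death, whether the tumor was present, and whether it caused the death. In this "survival-sacrifice model" the onset time $T_1$ and the time $T_2\ge T_1$ of death from the tumor are censored by an independent time $C$. Gomes, Groeneboom and Wellner (2019) showed, under smoothness, support and separation conditions, that the joint maximum likelihood estimator (MLE) of the distribution functions of $T_1$ and $T_2$ is strongly uniformly consistent. Their proof passes through Fenchel duality, a self-consistency equation and a Volterra integral equation.

We give an elementary proof under weaker conditions: the two distribution functions are continuous, and their supports lie in the support of $C$. Suitably normalized, the factors of the maximized likelihood have geometric mean at least $1-o(1)$ and arithmetic mean at most $1+o(1)$. Most of them are therefore close to 1, and consistency follows by monotonicity. The only limit theorem used is the strong law of large numbers.

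**AMS 2000 subject classifications:** Primary 62G20, 62N01.

**Keywords and phrases:** MLE, survival-sacrifice model, strong consistency, inverse probability weighting, arithmetic and geometric means.

## 1. Introduction

Let $0\le T_1\le T_2<\infty$ be the random times at which a subject contracts a disease and dies from it, with marginal distribution functions $F_{01}$ and $F_{02}$. Death from another cause occurs at a time $C\ge0$, which has distribution function $G$ and is independent of $(T_1,T_2)$. The data are $n$ independent copies $(Y_i,\Delta_{1,i},\Delta_{2,i})$ of

$$(Y,\Delta_1,\Delta_2)=\big(C\wedge T_2,\;1_{\{T_1\le C\}},\;1_{\{T_2\le C\}}\big).$$

We call an observation of type 1, 2 or 3 according as $(\Delta_1,\Delta_2)$ equals $(0,0)$, $(1,0)$ or $(1,1)$, and we write $N_j\subset\{1,\dots,n\}$ for the indices of type $j$. Put

$$w_1(y)=1-F_{01}(y),\qquad w_2(y)=F_{01}(y)-F_{02}(y),\qquad w_3(y)=P(C\ge y).$$

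By independence,

$$P(Y\in dy,\ \text{type } j)=\begin{cases}w_j(y)\,dG(y), & j=1,2,\\ w_3(y)\,dF_{02}(y), & j=3.\end{cases}\tag{1.1}$$

Let $\mathcal F$ be the set of pairs $F=(F_1,F_2)$ of nondecreasing right-continuous functions which vanish on $(-\infty,0)$ and satisfy $F_2\le F_1\le1$. We use the same symbol for such a function and its measure, so that $F_2\{y\}=F_2(y)-F_2(y-)$. An *MLE* is any maximizer $\hat F_n=(\hat F_{n1},\hat F_{n2})$ over $\mathcal F$ of

$$L(F)=\prod_{i=1}^nL_i(F),\qquad L_i(F)=\begin{cases}1-F_1(Y_i), & i\in N_1,\\ F_1(Y_i)-F_2(Y_i), & i\in N_2,\\ F_2\{Y_i\}, & i\in N_3.\end{cases}\tag{1.2}$$

The likelihood does not decrease if $F_1$ and $F_2$ are replaced by the step functions which have the same values at the $Y_i$ and jump nowhere else. This reduces the maximization to the compact finite-dimensional problem of [4, Section 3], so an MLE exists. Requiring proper distribution functions does not change the maximum, since missing mass can be placed beyond the last observation.

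Early work on the model includes [1] and [7], and [11] gave an EM algorithm for the joint MLE. Two other estimators of $F_{01}$ start from the Kaplan-Meier estimator of $F_{02}$: a pseudo MLE, and the weighted least squares estimator of [13]. Consistency theorems for these are in [3] and [2], respectively.

[4, Theorem 4.1] established the consistency of the joint MLE, under conditions recalled in Remark 3.1 below. We know of no other proof. The authors characterize the MLE by Fenchel duality on a cone and derive a self-consistency equation, in the spirit of [5]. They then pass to the limit along subsequences and reduce the limit equation, by differentiation, to a homogeneous Volterra equation. The self-consistency equation has $1-\hat F_{n1}$ and $\hat F_{n1}-\hat F_{n2}$ in its denominators.

Our proof uses only that the likelihood of the MLE is at least that of one explicit competitor. The estimator appears in numerators only, and no characterization, subsequence or limit equation is needed. We assume that $F_{01}$ and $F_{02}$ are continuous, with supports contained in the support of $G$.

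Several ingredients are classical. Consistency proofs by comparison of likelihoods go back to [16]. Our use of square roots is a sample version of the Hellinger argument of [12]; see also [9], and [15] for interval censoring. The usual comparison with the true parameter says nothing here, because a continuous $F_{02}$ has likelihood zero once $N_3\neq\emptyset$. The remedy of comparing with a discrete approximation of the truth is used in [8], and likelihoods with point-mass factors are also treated in [14]. Our approximation uses inverse probability weights, as in [6] and [10]. What we add is the competitor (2.4), which respects the order constraint and loses at most the same factor at every observation, and its combination with the linear bound (2.5).

Section 2 proves a finite-sample inequality for the factors of the maximized likelihood. Section 3 deduces consistency, and Section 4 contains some concluding remarks.

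## 2. An inequality for the MLE

Throughout this section $F_{02}$ is continuous. With probability one the $Y_i$, $i\in N_3$, are then distinct, and by (1.1) we have $w_j(Y_i)>0$ for $i\in N_j$. We work on this event.

**Definition 2.1.** With $\delta_y$ denoting unit mass at $y$, let

$$\mu_{nj}=\frac1n\sum_{i\in N_j}\frac{\delta_{Y_i}}{w_j(Y_i)},\qquad j=1,2,3.$$

By (1.1), the expectations $\mu_j$ of these measures are given by

$$d\mu_1=1_{\{w_1>0\}}\,dG,\qquad d\mu_2=1_{\{w_2>0\}}\,dG,\qquad d\mu_3=1_{\{w_3>0\}}\,dF_{02}.\tag{2.1}$$

We set

$$\varepsilon_n=\max_{j}\,\sup_I\,|\mu_{nj}(I)-\mu_j(I)|,$$

where $I$ runs over all intervals in $[0,\infty)$, bounded or not.

**Lemma 2.1.** *Almost surely, $\varepsilon_n\to0$.*

*Proof.* This is the usual Glivenko-Cantelli argument. Fix $j$ and an integer $k\ge1$. Since $\mu_j$ is finite, $[0,\infty)$ splits into finitely many cells, each either a single point or an interval of $\mu_j$-mass at most $1/k$. Every interval $I$ lies between two unions of cells, $A\subset I\subset B$, with $\mu_j(B\setminus A)\le2/k$. The strong law, applied to the finitely many unions of cells, gives $\limsup_n\sup_I|\mu_{nj}(I)-\mu_j(I)|\le2/k$ almost surely. Let $k\to\infty$. ∎

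We normalize the factors of the maximized likelihood by putting

$$r_i=\frac{L_i(\hat F_n)}{q_i},\qquad q_i=\begin{cases}w_j(Y_i), & i\in N_j,\ j=1,2,\\ 1/\{n\,w_3(Y_i)\}, & i\in N_3.\end{cases}\tag{2.2}$$

For types 1 and 2, $q_i$ is the likelihood factor at the true parameter. For type 3 it is the mass of $\mu_{n3}$ at $Y_i$.

**Lemma 2.2 (Ratio lemma).** *Let $F_{02}$ be continuous. Then, almost surely, for every $n$ and every MLE,*

$$\rho_n:=\frac1n\sum_{i=1}^n|r_i-1|\le4\varepsilon_n+4\sqrt{\varepsilon_n}.$$

*Proof.* We first bound the geometric mean from below:

$$\Big(\prod_{i=1}^nr_i\Big)^{1/n}\ge\frac1{1+\varepsilon_n}.\tag{2.3}$$

For $t\ge0$ define

$$\tilde F_1(t)=\frac{F_{01}(t)+\varepsilon_n}{1+\varepsilon_n},\qquad\tilde F_2(t)=\frac{\mu_{n3}([0,t])}{1+\varepsilon_n}.\tag{2.4}$$

Since $\mu_{n3}([0,t])\le F_{02}(t)+\varepsilon_n$, we have on $[0,\infty)$

$$1-\tilde F_1=\frac{w_1}{1+\varepsilon_n},\qquad\tilde F_1-\tilde F_2\ge\frac{w_2}{1+\varepsilon_n},\qquad\tilde F_2\{Y_i\}=\frac{q_i}{1+\varepsilon_n}\quad(i\in N_3).$$

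Hence $\tilde F=(\tilde F_1,\tilde F_2)$ belongs to $\mathcal F$, and $L_i(\tilde F)\ge q_i/(1+\varepsilon_n)$ for every $i$. Now $L(\hat F_n)\ge L(\tilde F)$ gives (2.3).

Next we bound the arithmetic mean from above. If $h$ is monotone with values in $[0,1]$, its level sets $\{h>s\}$ are intervals, so

$$\Big|\int h\,d(\mu_{nj}-\mu_j)\Big|=\Big|\int_0^1(\mu_{nj}-\mu_j)(\{h>s\})\,ds\Big|\le\varepsilon_n.$$

Apply this to $1-\hat F_{n1}$, $\hat F_{n1}$ and $\hat F_{n2}$. Since $\mu_1,\mu_2\le G$ as measures and the integrands below are nonnegative,

$$\frac1n\sum_{i\in N_1}r_i=\int(1-\hat F_{n1})\,d\mu_{n1}\le\int(1-\hat F_{n1})\,dG+\varepsilon_n,$$

$$\frac1n\sum_{i\in N_2}r_i=\int(\hat F_{n1}-\hat F_{n2})\,d\mu_{n2}\le\int(\hat F_{n1}-\hat F_{n2})\,dG+2\varepsilon_n.$$

The times of type 3 are distinct, so, using Fubini's theorem in the last step,

$$\frac1n\sum_{i\in N_3}r_i=\sum_{i\in N_3}w_3(Y_i)\,\hat F_{n2}\{Y_i\}\le\int P(C\ge y)\,d\hat F_{n2}(y)=\int\hat F_{n2}\,dG.$$

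When the three bounds are added, the estimator cancels:

$$\frac1n\sum_{i=1}^nr_i\le1+3\varepsilon_n.\tag{2.5}$$

Finally, (2.3) and the inequality of arithmetic and geometric means give $n^{-1}\sum_i\sqrt{r_i}\ge(1+\varepsilon_n)^{-1/2}\ge1-\varepsilon_n/2$. Together with (2.5), this yields

$$\frac1n\sum_{i=1}^n(\sqrt{r_i}-1)^2\le(1+3\varepsilon_n)-(2-\varepsilon_n)+1=4\varepsilon_n.\tag{2.6}$$

The lemma follows from $r-1=(\sqrt r-1)^2+2(\sqrt r-1)$ and the Cauchy-Schwarz inequality. ∎

## 3. Consistency of the MLE

We now read off the convergence of $\hat F_{n1}$ from the ratios of type 1, and that of $\hat F_{n2}$ from the ratios of type 3.

**Theorem 3.1.** *Let $F_{01}$ and $F_{02}$ be continuous distribution functions whose supports are contained in the support of $G$. Then every sequence of MLEs satisfies*

$$\sup_{t\in[0,\infty)}\Big\{\big|\hat F_{n1}(t)-F_{01}(t)\big|+\big|\hat F_{n2}(t)-F_{02}(t)\big|\Big\}\xrightarrow{a.s.}0,\qquad n\to\infty.$$

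*Proof.* By Lemmas 2.1 and 2.2 we may assume that $\varepsilon_n\to0$ and $\rho_n\to0$. By the support condition, every open interval with positive mass under $F_{01}$ or $F_{02}$ has positive mass under $G$.

*The onset distribution.* For $i\in N_1$ we have $|r_i-1|=|\hat F_{n1}(Y_i)-F_{01}(Y_i)|/w_1(Y_i)$, so

$$\int|\hat F_{n1}-F_{01}|\,d\mu_{n1}\le\rho_n\to0.\tag{3.1}$$

Fix an integer $k\ge1$, and let $J_l=\{t:(l-1)/k<F_{01}(t)<l/k\}$ for $l=1,\dots,k$. Each $J_l$ is an open interval of $F_{01}$-mass $1/k$ on which $w_1>0$. Hence $\mu_{n1}(J_l)\to G(J_l)>0$.

By (3.1), for all large $n$ each $J_l$ therefore contains a point at which $|\hat F_{n1}-F_{01}|\le1/k$. These $k$ points cut $[0,\infty)$ into intervals, on each of which $F_{01}$ increases by at most $2/k$. Both functions are nondecreasing with values in $[0,1]$, so $\sup_t|\hat F_{n1}(t)-F_{01}(t)|\le3/k$ for all large $n$. Let $k\to\infty$.

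*The lifetime distribution.* Fix $b\ge0$ with $F_{02}(b)<1$. Then $G$ gives positive mass to $(b,\infty)$, so $w_3\ge w_3(b)>0$ on $[0,b]$, and $\mu_3$ agrees there with $F_{02}$. For any interval $I\subset[0,\infty)$, (2.2) gives

$$\begin{aligned}\hat F_{n2}(I)&\ge\sum_{i\in N_3:\,Y_i\in I\cap[0,b]}\frac{r_i}{n\,w_3(Y_i)}\ \ge\ \mu_{n3}(I\cap[0,b])-\frac{\rho_n}{w_3(b)}\\&\ge F_{02}(I)-\{1-F_{02}(b)\}-\varepsilon_n-\frac{\rho_n}{w_3(b)}.\end{aligned}$$

Take $I=[0,t]$ and then $I=(t,\infty)$, noting in the second case that $\hat F_{n2}(I)\le1-\hat F_{n2}(t)$. The two resulting inequalities show that

$$\sup_t|\hat F_{n2}(t)-F_{02}(t)|\le1-F_{02}(b)+\varepsilon_n+\frac{\rho_n}{w_3(b)}.$$

The right side tends to $1-F_{02}(b)$. Since $F_{02}$ is continuous, this can be made arbitrarily small by the choice of $b$. ∎

**Remark 3.1.** Theorem 3.1 contains Theorem 4.1 of [4], which has the same conclusion. There, $F_{01}$, $F_{02}$ and $G$ have continuous densities, and $F_{01}$ and $F_{02}$ have a common support, contained in that of $G$. These conditions already imply ours. In addition, [4] assumes the positivity of two conditional probabilities, and a separation condition which forces $F_{01}>F_{02}$ in the interior of the support. Neither is needed here.

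**Remark 3.2.** The finite-dimensional problem in [4] concerns only the values at the observation times. Under the conditions of Theorem 3.1, it does not matter how a solution is extended to nondecreasing functions with values in $[0,1]$. Any such extension differs from the step function by at most the largest jump or the missing mass of the latter. Both tend to zero, because the step function converges uniformly to a continuous distribution function.

**Example 3.1.** In Example 3 of [4, Section 7], $C$ is uniform on $[0,3]$, both marginals are continuous with support $[0,3]$, and $F_{01}(t)=F_{02}(t)=t/3$ on $[1,2]$. The separation condition of [4] fails on this interval, but Theorem 3.1 applies.

## 4. Concluding remarks

Maximality was used only for (2.3), so the proof also covers iterative algorithms stopped near the maximum. Suppose that $\hat F_n\in\mathcal F$ satisfies $L(\hat F_n)\ge e^{-n\eta_n}\max_{\mathcal F}L$, where $0\le\eta_n\to0$ almost surely. Then

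$$\frac1n\sum_{i=1}^n\sqrt{r_i}\ge e^{-\eta_n/2}(1+\varepsilon_n)^{-1/2}\ge1-\frac{\varepsilon_n+\eta_n}2,$$

and (2.6) holds with $4\varepsilon_n+\eta_n$ on the right. Thus $\rho_n\to0$, and Theorem 3.1 holds for $\hat F_n$ under the same conditions on $F_{01}$, $F_{02}$ and $G$.

[4] conjectured that, under natural conditions, $\hat F_{n2}$ converges at rate $n^{1/2}$ and $\hat F_{n1}$ at rate $n^{1/3}$. Lemma 2.2 loses a square root in passing from $\varepsilon_n$ to $\rho_n$, and it does not settle that conjecture.
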